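# ON THE NUMBER OF RE-OPTIMIZATIONS NEEDED FOR SENSITIVITY ANALYSIS OF MIN-MAX COMBINATORIAL OPTIMIZATION PROBLEMS WITH RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a min-max combinatorial optimization problem must be re-solved to find the tolerances of an ε-optimal solution. The general method of Ghosh and Sierksma [12] re-solves it for every element. We consider independent random costs that are spread over a bounded range, and changes that stay in this range. An example is an arbitrary instance with costs in $[1,2]$, each redrawn uniformly with probability $\sigma$. For every problem, whatever its size, an expected $O(1/(\sigma\eta))$ solver calls then determine all tolerances, up to a factor $1+\eta$ in the ratio $1+\varepsilon$. For fixed $k$, an expected $O((\sigma\varepsilon)^{-k})$ calls yield a list that contains an ε-optimal solution after any change of $k$ costs. For small $\varepsilon$ and $\eta$, both orders are best possible. For uniform costs on $(0,1]$, both bounds hold for cost increases, with $\sigma=1$. No size-independent bound exists for worst-case costs or for exact tolerances.

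**1. Introduction and motivation.** The tolerances of a solution tell its user how far each cost may move before the solution should be replaced. They are meant to save the work of solving the problem again, yet the general methods for finding them solve it again for every element. It is natural to ask whether the table of tolerances is really so much more expensive than the solution it describes. One may also ask how many replacement solutions must be kept ready for the case that tolerances are exceeded.

For combinatorial optimization problems (COPs) with min-sum objectives, the complexity of computing tolerances was studied by van Hoesel and Wagelmans [14]. Ghosh and Sierksma [12] treat ε-optimal solutions to min-max COPs. They show that a single upper tolerance reveals the optimal value, and they obtain all tolerances with $O(n)$ solver calls, where $n$ is the number of elements. Stability radii are computed in Chakravarti and Wagelmans [7], and formulas for bottleneck tolerances appear in Goldengorin *et al.* [13]. Faster methods exist for particular problems, such as bottleneck assignments and spanning trees (Turkensteen and Jäger [17]) and undirected bottleneck paths (Ramaswamy *et al.* [16], Kaymakov and Malyshev [15]). We know of no method for general min-max COPs that improves on a linear number of calls.

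Lists of replacement solutions have been studied separately. If solutions have $s$ elements, a theorem of Bollobás [5] implies that $\binom{s+k}{k}$ of them suffice to cope with any $k$ deletions, and this is tight. The replacement path coverings of Weimann and Yuster [18] (see also Bilò *et al.* [4]) likewise grow with the size of the solutions. The portfolios of Drygala *et al.* [9] are judged by their average performance over scenarios. For random costs and min-sum objectives, Beier and Vöcking [3] and Friedlander [11] estimate the size of optimality gaps and stability radii, rather than the work needed to find them.

An instance of a min-max COP consists of a ground set $G$ with $n$ elements, a nonempty family $\mathcal S$ of nonempty subsets of $G$, and costs $c_e$, $e\in G$. The value of a solution $S\in\mathcal S$ is $z(S)=\max\{c_e:e\in S\}$, and the optimal value is $z^*$. A solution is *ε-optimal* if $z(S)\le(1+\varepsilon)z^*$. Costs, before and after any change, lie in a range $J=[a,b]\setminus\{0\}$, where $0\le a<b$. The tolerances of an ε-optimal solution $S$ are those of [12], truncated to this range:

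$$\beta_e^\varepsilon=\sup\{y-c_e: y\in J,\ S\text{ is ε-optimal when }c_e\leftarrow y\},$$
$$\alpha_e^\varepsilon=\sup\{c_e-y: y\in J,\ S\text{ is ε-optimal when }c_e\leftarrow y\}.$$

We study two problems.

**Problem TOL:** Approximate tolerances
**Input:** An instance, $\varepsilon,\eta\ge0$, an ε-optimal solution $S$.
**Output:** For each $e\in G$, numbers $\hat\alpha_e\in[\alpha_e^\varepsilon,\alpha_e^{\varepsilon'}]$ and $\hat\beta_e\in[\beta_e^\varepsilon,\beta_e^{\varepsilon'}]$, where $1+\varepsilon'=(1+\varepsilon)(1+\eta)$.

**Problem LIST:** Replacement solutions
**Input:** An instance, $\varepsilon>0$, an integer $k\ge1$.
**Output:** A list of solutions that contains an ε-optimal solution for every $c'\in J^G$ differing from $c$ in at most $k$ entries.

In TOL, the solution $S$ is $\varepsilon'$-optimal inside each reported interval and is not ε-optimal outside it. The one-sided versions TOL⁺ and LIST⁺ ask only for the $\hat\beta_e$ and only for $c'\ge c$, respectively.

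An algorithm knows $G$ and $c$. It reaches $\mathcal S$ only through *calls* to a solver, which returns an optimal solution for any cost vector submitted, in the range or not. Algorithms may be randomized, but their output must always be correct, for every family, solver and cost vector. Randomness affects only the number of calls.

Let $0<\sigma\le1$, and let the costs be independent random variables in $J$. We call them *weakly σ-diffuse* if, for all $e$ and all $a\le s<t\le b$,

$$\Pr(s<c_e\le t)\ge\sigma(1-s/t)\Pr(c_e\le t).$$

We call them *σ-diffuse* if $a>0$ and this holds without the factor $\Pr(c_e\le t)$. Uniform costs on $(0,1]$ are weakly 1-diffuse. Arbitrary costs in $[1,2]$ become σ-diffuse when each is independently redrawn, with probability $\sigma$, from the uniform distribution on $[1,2]$. This is a partial randomization in the spirit of Banderier *et al.* [2]. The family $\mathcal S$ is arbitrary, but is fixed before the costs are drawn, and $\sigma$ is known to the algorithm.

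We show that for diffuse costs both problems can be solved with an expected number of calls that depends neither on $n$ nor on $\mathcal S$. For weakly diffuse costs the same holds for the one-sided versions.

Several ingredients are classical: threshold sets (Edmonds and Fulkerson [10]), testing elements in groups (Dorfman [8]), random deletions [18], and the union of independent random sets (Bollobás and Thomason [6]). A direct combination of them calls for a union bound over all possible changes, which brings back a dependence on $n$. A theorem of Austin [1] implies that for uniform costs $z^*$ is close, on average, to a function of boundedly many costs. That result is similar in spirit to ours, but it supplies no solutions, and our changes are chosen after the costs have been seen. We therefore use a scanning procedure that isolates the few elements needing individual attention.

**2. Sensitivity analysis.** A subset of $G$ is *rich* if it contains a member of $\mathcal S$, and *poor* otherwise. For disjoint $P,Q\subseteq G$, let $z(P,Q)$ be the optimal value when the elements of $P$ cost $0$ and those of $Q$ cost $\infty$. One call finds it, with any number above $b$ standing for $\infty$.

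Given $\mu>1$, to be chosen later, put

$$t_i=\mu^i,\qquad A_i=\{e:c_e\le t_i\},\qquad f_i=\Pr(A_i\text{ is rich})\qquad(i\in\mathbb Z),$$

and $\delta=\sigma(1-1/\mu)$. The sequence $f_i$ is nondecreasing, and $(A_i\cup P)\setminus Q$ is rich if and only if $z(P,Q)\le t_i$. Whenever $a\le t_{i-1}<t_i\le b$, weakly diffuse costs satisfy

$$\Pr(e\in A_i\setminus A_{i-1})\ge\delta\Pr(e\in A_i),\tag{1}$$

and diffuse costs satisfy

$$\Pr(e\in A_i\setminus A_{i-1})\ge\delta.\tag{2}$$

We often use the fact that a set whose elements are chosen independently is no less likely to be rich when the inclusion probabilities are raised.

Write $\ell_e=z(\{e\},\emptyset)$ and $u_e=z(\emptyset,\{e\})$. Separating the solutions that contain $e$ from the others shows that the optimal value after $c_e\leftarrow y$ is $\varphi_e(y)=\max\{\ell_e,\min\{y,u_e\}\}$. Equivalently,

$$\varphi_e(y)=\begin{cases}\max\{z^*,\min\{y,u_e\}\}&\text{if }y\ge c_e,\\ \min\{z^*,\max\{y,\ell_e\}\}&\text{if }y\le c_e.\end{cases}\tag{3}$$

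Thus $S$ is ε-optimal at $y$ exactly when all costs in $S\setminus\{e\}$ are at most $(1+\varepsilon)\varphi_e(y)$ and, if $e\in S$, also $y\le(1+\varepsilon)u_e$. These $y$ form an interval, and

$$\beta_e^\varepsilon=\min\{b,(1+\varepsilon)u_e\}-c_e\qquad(e\in S).\tag{4}$$

Our first lemma says that a min-max solver carries out a whole binary search in one call.

LEMMA 1. *Let $H_1\subseteq\dots\subseteq H_r\subseteq G$. One call decides which of these sets are rich, and returns a solution contained in the first rich one, if there is one.*

Proof. Give $e$ the cost $\min\{l:e\in H_l\}$, or $r+1$ if $e\notin H_r$. A solution has value at most $l\le r$ exactly when it lies in $H_l$. ∎

A *test family* on a set $Z$ is a family of one of the forms

$$\mathcal D^-(A,Z)=\{Y\subseteq Z:A\setminus Y\text{ is rich}\},\quad\text{where }A\text{ is rich and }Z\subseteq A,$$
$$\mathcal D^+(A,Z)=\{Y\subseteq Z:A\cup Y\text{ is poor}\},\quad\text{where }A\text{ is poor and }Z\subseteq G\setminus A.$$

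A test family $\mathcal D$ contains $\emptyset$ and is closed under taking subsets. By Lemma 1, one call finds the largest member $Y$ of a given chain that lies in $\mathcal D$, if there is one. For $\mathcal D^-(A,Z)$, the call also returns a solution contained in $A\setminus Y$.

For $0<x\le1$, let $R(x)$ be a random subset of $Z$ that *omits* each element independently with probability $x$. Put

$$g_Y(x)=\Pr(Y\cup R(x)\in\mathcal D).$$

This is nondecreasing in $x$, and positive if $Y\in\mathcal D$. The union of $r$ independent copies of $R(x)$ is distributed as $R(x^r)$. Since $\mathcal D$ is closed under taking subsets,

$$g_Y(x^r)\le g_Y(x)^r\qquad(r=1,2,\dots).\tag{5}$$

ALGORITHM SCAN
**Input:** A test family $\mathcal D$ on $Z$, a set $Y\in\mathcal D$, a list $V$ of elements of $Z$, a number $x\in(0,1]$.

```
begin
  repeat                         /* each pass is a round */
    Draw a fresh copy R of R(x);
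    With one call, decide whether Y ∪ R is in D and, if so, find
      the longest initial segment I of V with Y ∪ R ∪ I in D;
    if Y ∪ R is in D then
    begin
      Accept I and certify the set Y ∪ R ∪ I;
      if I = V then stop;
      Mark the element that follows I in V;
      Delete I and this element from V;
    end
  forever
end.
```

To form the lists, we give the elements of $Z$ independent uniform labels in $[0,1)$. A *window of width $w$* is the list of elements whose labels lie in a prescribed interval of length $w$, in increasing order of labels.

LEMMA 2. *If $V$ is a window of width $w<1$, the expected number of rounds of SCAN is at most $1/g_Y((1-w)x)$.*

Proof. After shifting labels modulo 1, the interval is $[0,w)$. Suppose that $r$ rounds have passed without stopping. Condition on their sets $R$ and on the identities and labels of the deleted elements. Let $s$ be the largest deleted label, or $0$ if there is none.

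Each of these rounds either found $Y\cup R\notin\mathcal D$ or ended at a marked element. In neither case does its outcome depend on later elements of the list. The conditioning therefore says about the undeleted elements only that their labels exceed $s$. Hence each is in the current list independently, with probability $(w-s)/(1-s)\le w$.

In the next round, $R\cup V$ thus omits each element independently with probability at least $(1-w)x$. This round is the last with probability at least $g_Y((1-w)x)$, and the bound follows. ∎

THEOREM 3. *Let $0<\eta\le1$. For every min-max COP, TOL can be solved with at most $28/(\sigma\eta)$ expected calls if the costs are σ-diffuse. TOL⁺ can be solved with at most $15/(\sigma\eta)$ expected calls if they are weakly σ-diffuse. The same calls serve all $S$ and $\varepsilon$. In TOL, the lower tolerances reported are exact whenever $(1+\eta)z(S)\le(1+\varepsilon)z^*$.*

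Proof. Take $\mu=\sqrt{1+\eta}$ and $q=\lceil1/\delta\rceil\ge2$. One call gives $z^*$.

We first treat increases. We will mark some elements so that every unmarked $e$ satisfies

$$\varphi_e(y)\le(1+\eta)z^*\qquad(c_e\le y\le b).\tag{6}$$

If $(1+\eta)z^*\ge b$, nothing needs to be marked. Otherwise choose $i$ with $t_{i-2}<z^*\le t_{i-1}$. Then $a\le t_{i-1}<t_i\le(1+\eta)z^*<b$. Split $A_i$ into $q$ windows of width $1/q$, and run SCAN on each, with $\mathcal D=\mathcal D^-(A_i,A_i)$, $Y=\emptyset$ and $x=1$. If $e$ is unmarked, then $A_i\setminus\{e\}$ is rich. So $u_e\le t_i$, which gives (6).

For any index $i$, let $h_i$ be the conditional probability, given $A_i$, that a rich set remains when each element of $A_i$ is deleted independently with probability $1/q$. Every round of a scan except the last marks one element. By Lemma 2, the expected number of marks, given the costs, is at most $q(1-h_i)/h_i$ for the chosen $i$.

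Now fix any $i$ with $a\le t_{i-1}<t_i\le b$. It can be chosen only if $A_{i-1}$ is rich. By (1), given $A_i$, each of its elements is missing from $A_{i-1}$ independently with probability at least $1/q$. Hence

$$\Pr(A_{i-1}\text{ is rich}\mid A_i)\le h_i,$$

and in particular $f_{i-1}\le\mathrm E\,h_i$. Since $h_i=0$ when $A_i$ is poor, the index $i$ contributes at most

$$q\,\mathrm E\big[\mathbf 1(A_i\text{ is rich})(1-h_i)\big]=q(f_i-\mathrm E\,h_i)\le q(f_i-f_{i-1})$$

to the expected number of marks. These contributions sum to at most $q$. We compute $u_e$ for each marked $e$ with one more call. Increases thus take at most $3q$ expected calls.

We next treat decreases, for diffuse costs. Here every unmarked $e$ should satisfy

$$\varphi_e(y)\ge z^*/(1+\eta)\qquad(a\le y\le c_e).\tag{7}$$

This is automatic if $z^*\le(1+\eta)a$. Otherwise choose $j$ with $t_{j+1}<z^*\le t_{j+2}$, so that $t_j\ge z^*/(1+\eta)>a$. Scan $q$ windows as before, with the family $\mathcal D^+(A_j,G\setminus A_j)$. If $e$ is unmarked, then $A_j\cup\{e\}$ is poor. So $\ell_e>t_j$, which gives (7).

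Let $h'_j$ be the conditional probability, given $A_j$, that a poor set results when each element outside $A_j$ is added independently with probability $1/q$. The index $j$ can be chosen only if $A_{j+1}$ is poor. By (2), this has conditional probability at most $h'_j$. As above, $j$ contributes at most

$$q(1-f_j-\mathrm E\,h'_j)\le q(f_{j+1}-f_j)$$

expected marks. We compute $\ell_e$ for each marked $e$, and again use at most $3q$ expected calls.

Finally we compute the output. On each side of $c_e$ for which $e$ was marked, put $\psi_e=\varphi_e$, which is known from (3). On an unmarked side, put $\psi_e(y)=(1+\eta)z^*$ for $y>c_e$, and $\psi_e(y)=z^*$ for $y\le c_e$. By (6) and (7),

$$\varphi_e\le\psi_e\le(1+\eta)\varphi_e.$$

Define $\hat\alpha_e$ and $\hat\beta_e$ like $\alpha^\varepsilon_e$ and $\beta^\varepsilon_e$, with $\psi_e$ in place of the optimal value. They then lie in the required intervals. If $(1+\eta)z(S)\le(1+\varepsilon)z^*$, then (7) gives $\alpha^\varepsilon_e=c_e-a=\hat\alpha_e$ for unmarked $e$. For marked $e$ the output is exact in any case.

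Since $1/\delta=\mu(\mu+1)/(\sigma\eta)$, we have $q\le(3+\sqrt2)/(\sigma\eta)$. The totals $1+6q$ and $1+3q$ are therefore within the stated bounds. ∎

We now show that neither the randomness nor the error $\eta$ can be dispensed with. In the *selection problem*, $\mathcal S$ consists of all $m$-element subsets of $G$. We take $J=[1,2]$ and write $c_{(r)}$ for the $r$th smallest cost. In the *random selection instance*, $m=\lfloor(1-3\sigma/4)n\rfloor$. Each cost is independently $1$ with probability $1-\sigma$, and uniform on $[1,2]$ otherwise. These costs are σ-diffuse.

THEOREM 4. *Let $0\le\varepsilon,\eta\le1/4$, and let $S$ consist of $m$ cheapest elements in the selection problem. Every algorithm for TOL⁺ makes*

(i) *at least $n-1$ calls if $m=n-1$ and all costs equal $1$;*

(ii) *at least $1/(6\sigma\eta)$ calls if $\eta>0$, and at least $\lfloor n/4\rfloor$ calls if $\eta=0$, on the random selection instance, with probability tending to $1$ as $n\to\infty$.*

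Proof. Suppose that $(1+\varepsilon')c_{(m+1)}<2$. Let $N$ be the number of costs not exceeding $(1+\eta)c_{(m+1)}$. For $e\in S$ we have $u_e=c_{(m+1)}$, so (4) gives $c_e+\hat\beta_e\le(1+\varepsilon')c_{(m+1)}$.

Let $\mathcal S'$ consist of $S$ and the solutions returned during a run. All answers of the solver are also valid for $\mathcal S'$, so the output must be correct for $\mathcal S'$. Applying (4) to $\mathcal S'$, we see that each $e\in S$ is avoided by a returned solution of value at most $(1+\eta)c_{(m+1)}$. Such a solution avoids at most $N-m$ elements of $S$. Hence there were at least $m/(N-m)$ calls.

In case (i) the supposition holds and $N-m=1$. In case (ii), $c_{(m+1)}\to5/4$ in probability. Since $(5/4)^3<2$, the supposition holds with probability tending to $1$. Moreover $m\ge\lfloor n/4\rfloor$, and $(N-m)/n\to5\sigma\eta/4$ in probability. This settles $\eta>0$. If $\eta=0$, then $N=m+1$ with probability tending to $1$, because costs above $1$ are almost surely distinct. ∎

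**3. Stability analysis.** When $k$ costs change together, two groups of elements that are harmless separately may be harmful jointly. We would like to scan again after accepting a segment, but a longest segment may have used up all the available slack. The set $R$ in SCAN prevents this. We discard it once the segment has been accepted, and so recover slack for the next scan.

Put $x_j=2^{1-2^j}$, so that $x_0=1$ and $x_j=x_{j-1}^2/2$. For a test family $\mathcal D$ on $Z$ and a set $Y\in\mathcal D$, we define a recursive procedure.

ALGORITHM COVER$(j,Y)$

```
begin
  if j = 0 then stop;
  Give Z fresh labels and split it into two windows of width 1/2;
  for each of the two windows V do
    Run SCAN with D, Y, V and x = (x_{j-1})^2, and whenever it
      accepts a segment I, run COVER(j-1, Y ∪ I);
end.
```

Marks and certified sets of the recursive runs count as those of the whole run. The recursive runs do not alter the lists of the calling run.

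LEMMA 5. *If $F\subseteq Z$ has between $1$ and $j$ elements, none of them marked by COVER$(j,Y)$, then $Y\cup F$ is contained in a certified set. The expected number of calls is at most $4^j/g_Y(x_j)$, and each call marks at most one element.*

Proof. An unmarked $e\in F$ lies in a segment $I$ accepted by one of the two scans, and $Y\cup I$ lies in a certified set. If $F\subseteq I$, we are done. Otherwise we apply induction to $F\setminus I$ and COVER$(j-1,Y\cup I)$.

We next prove the bound $K_j/g_Y(x_j)$, where $K_0=0$ and $K_j=2(1+2K_{j-1})$. This suffices, since $K_j=\frac23(4^j-1)$.

Consider one round, and condition on the labels and on everything that precedes the round. Let $I_0\subset\dots\subset I_r$ be the initial segments of the current list. Put $p_l=g_{Y\cup I_l}(x_{j-1}^2)$ and $p_{r+1}=0$. The segment $I_l$ is accepted with probability $p_l-p_{l+1}$. By induction and (5), the ensuing recursive run makes at most

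$$K_{j-1}/g_{Y\cup I_l}(x_{j-1})\le K_{j-1}p_l^{-1/2}$$

expected calls. The round, including its recursion, therefore takes at most

$$1+K_{j-1}\sum_{l:\,p_l>0}\frac{p_l-p_{l+1}}{\sqrt{p_l}}\le1+K_{j-1}\int_0^1\frac{dp}{\sqrt p}=1+2K_{j-1}$$

expected calls. Whether a round takes place is decided before it starts. By Lemma 2, each of the two scans has at most $1/g_Y(x_j)$ expected rounds. Summing over rounds gives the bound. The last assertion of the lemma is immediate from SCAN. ∎

We can now describe the algorithm for LIST and LIST⁺. Let $0<\varepsilon\le1$, and put

$$L=2\cdot3^k+5,\qquad\mu=(1+\varepsilon)^{1/L},\qquad\theta=x_k^k,\qquad q=\lceil k/(\theta\delta)\rceil.$$

Color the elements of $G$ independently and uniformly with $q$ colors. A *box* is a union of $k$ color classes. There are $\binom qk$ boxes, and every set of at most $k$ elements lies in one of them. A given box contains each element independently with probability $w=k/q\le\theta\delta$.

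For a box $W$, define

$$B_i=A_{i-1}\setminus W,\qquad C_i=\begin{cases}A_{i+1}\cup W&\text{for LIST},\\A_i&\text{for LIST}^+.\end{cases}$$

A level $i$ is *admissible* if $a\le t_{i-2}$ and $t_{i+2}\le b$. It is *active* for $W$ if it is admissible, $B_i$ is poor and $C_i$ is rich. There are finitely many active levels. Two calls determine them: one for $z(\emptyset,W)$, and one for $z(W,\emptyset)$ or, in LIST⁺, for $z^*$.

For every box and every active level we run BRANCH$(\emptyset,\emptyset)$, defined below. The output is the list of all solutions that the solver has returned at any stage.

ALGORITHM BRANCH$(P,Q)$

```
begin
  Compute z(P,Q) with one call;
  if |P| + |Q| = k then stop;
  A ← (A_i ∪ P) \ Q;
  if z(P,Q) ≤ t_{i-1} then
  begin
    Run COVER(k, ∅) on the family D⁻(A, A_i \ (B_i ∪ Q));
    for each element e marked in that run do BRANCH(P, Q ∪ {e});
  end
  if z(P,Q) > t_{i+1} then
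  begin
    Run COVER(k, ∅) on the family D⁺(A, C_i \ (A_i ∪ P));
    for each element e marked in that run do BRANCH(P ∪ {e}, Q);
  end
end.
```

The procedure gives up when $t_{i-1}<z(P,Q)\le t_{i+1}$. The next lemma shows that this does no harm.

LEMMA 6. *The output solves LIST, respectively LIST⁺.*

Proof. Let $c'$ be an allowed cost vector, differing from $c$ on a set $F$ with $|F|\le k$. Let $z'$ be its optimal value, and choose a box $W\supseteq F$. If $(1+\varepsilon)z'\ge b$, every solution is ε-optimal for $c'$. Assume therefore that $(1+\varepsilon)z'<b$.

At least $L-4=2\cdot3^k+1$ levels $i$ satisfy $z'\le t_{i-2}$ and $t_{i+2}\le(1+\varepsilon)z'$. All of them are admissible. There are at most $3^k$ values $z(P,Q)$ with disjoint $P,Q\subseteq F$, and each lies in $(t_{i-1},t_{i+1}]$ for at most two $i$. We may thus fix one of these levels for which $(t_{i-1},t_{i+1}]$ contains none of the values.

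The set $A'=\{e:c'_e\le t_i\}$ is rich, and every solution inside it is ε-optimal for $c'$. Write

$$A'=(A_i\cup P')\setminus Q',\qquad P'\subseteq F\setminus A_i,\quad Q'\subseteq F\cap A_i.$$

In LIST⁺ we have $P'=\emptyset$. In both problems $B_i\subseteq A'\subseteq C_i$, so $P'\subseteq C_i\setminus A_i$ and $Q'\subseteq A_i\setminus B_i$.

If $B_i$ is rich, the call for $z(\emptyset,W)$ returned a solution in $B_i\subseteq A'$. Otherwise $i$ is active. Among the pairs visited by BRANCH with $P\subseteq P'$ and $Q\subseteq Q'$, take one that maximizes $|P|+|Q|$. By the choice of $i$, there are two cases:

1. $z(P,Q)\le t_{i-1}$.
2. $z(P,Q)>t_{i+1}$.

In case 1, if $Q=Q'$, the call for $z(P,Q)$ returned a solution in $A'$. If $Q\ne Q'$, then $|P|+|Q|<k$, so COVER was run. By maximality it marked no element of $Q'\setminus Q$. By Lemma 5, this set lies in a certified set. The call that certified it returned a solution in $(A_i\cup P)\setminus Q'\subseteq A'$.

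In case 2, the set $(A_i\cup P)\setminus Q$ is poor, while $(A_i\cup P')\setminus Q\supseteq A'$ is rich. Hence $P\ne P'$, and COVER was run. By maximality and Lemma 5, $P'\setminus P$ lies in a certified set. This makes $(A_i\cup P')\setminus Q$ poor, a contradiction. ∎

LEMMA 7. *Let the costs be σ-diffuse for LIST, or weakly σ-diffuse for LIST⁺. Fix the $k$ colors of a box and an admissible level $i$. Given $(B_i,A_i,C_i)$, the expected number of calls made by BRANCH$(\emptyset,\emptyset)$ is at most $3\cdot4^{k^2}$.*

Proof. We condition throughout on $(B_i,A_i,C_i)$. This imposes a separate condition on the cost and color of each element, so different elements remain independent.

An element lies in $A_i\setminus B_i$ if it lies either in $A_i\setminus A_{i-1}$ or in $W\cap A_{i-1}$. By (1), the second possibility has conditional probability at most $w/\delta\le\theta$. Similarly, in LIST, (2) shows that an element of $C_i\setminus A_i$ lies outside $A_{i+1}$ with conditional probability at most $\theta$.

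Consider the recursion tree of BRANCH, and give each potential node its own independent random choices. We enlarge it to a *full tree* by ignoring the two comparisons with $t_{i-1}$ and $t_{i+1}$. At every node of depth less than $k$, we run COVER on the family $\mathcal D^-$ if $A$ is rich and on the family $\mathcal D^+$ if $A$ is poor, and we branch on the marked elements. The full tree is determined by $(B_i,A_i,C_i)$ and the random choices at its nodes. It therefore carries no further information about the costs.

For a node $v$ of depth less than $k$, let $N_v$ be the number of calls of its run of COVER. Let $\gamma_v=g_\emptyset(x_k)$, computed for its test family. By Lemma 5, $v$ has at most $N_v$ children, and

$$\mathrm E(\gamma_vN_v\mid\text{all runs at smaller depths})\le4^k.\tag{8}$$

Say that $v=(P,Q)$ *passes* if $z(P,Q)\notin(t_{i-1},t_{i+1}]$. If $A$ is rich, this means that $(A_i\setminus A_{i-1})\setminus Q$ belongs to the test family of $v$. If $A$ is poor and we are solving LIST, it means that $(A_{i+1}\setminus A_i)\setminus P$ belongs to that family. In both cases the set in question omits each element of the family's underlying set $Z$ independently with probability at most $\theta$. By (5),

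$$\Pr(v\text{ passes}\mid\text{full tree})\le g_\emptyset(\theta)\le\gamma_v^k.$$

If $A$ is poor and we are solving LIST⁺, then $Z=\emptyset$ and $\gamma_v=1$, so the same bound holds.

Let $v_0,\dots,v_j$ be a path from the root, with $j<k$. The actual algorithm runs COVER at $v_j$ only if all these nodes pass. Given the full tree, this has probability at most

$$\min_{l\le j}\gamma_{v_l}^k\le\gamma_{v_0}\cdots\gamma_{v_j}.$$

The expected number of calls actually made by COVER at depth $j$ is therefore at most $\mathrm E\,M_j$, where

$$M_j=\sum_{v_0,\dots,v_j}\gamma_{v_0}\cdots\gamma_{v_j}N_{v_j}$$

and the sum is over paths in the full tree. By (8), $\mathrm E\,M_0\le4^k$. By (8) and the bound on the number of children, $\mathrm E\,M_j\le4^k\,\mathrm E\,M_{j-1}$.

Each call of COVER creates at most one child, and each child needs one call for its value $z(P,Q)$. The expected total is thus at most $1+2\sum_{j=1}^k4^{kj}\le3\cdot4^{k^2}$. ∎

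THEOREM 8. *For each $k\ge1$ there is a constant $\Gamma_k$ with the following property. Let $0<\varepsilon\le1$. For every min-max COP, LIST with σ-diffuse costs and LIST⁺ with weakly σ-diffuse costs can be solved with at most $\Gamma_k(\sigma\varepsilon)^{-k}$ expected calls. The same number bounds the expected length of the list.*

Proof. Correctness is Lemma 6. Fix the colors of a box and an admissible level $i$. By (1) and $w\le\delta$,

$$\Pr(e\in B_i)=(1-w)\Pr(e\in A_{i-1})\ge\Pr(e\in A_{i-2}).$$

Also $\Pr(e\in C_i)\le\Pr(e\in A_{i+2})$. This follows from (2) for LIST, and is trivial for LIST⁺. Since $B_i\subseteq C_i$,

$$\Pr(i\text{ is active})=\Pr(C_i\text{ is rich})-\Pr(B_i\text{ is rich})\le f_{i+2}-f_{i-2}.$$

Summing over $i$, the expected number of active levels of the box is at most $4$.

Whether $i$ is active is determined by $(B_i,A_i,C_i)$. Lemma 7 therefore bounds the expected total number of calls by

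$$\binom qk\big(2+12\cdot4^{k^2}\big).$$

Finally, $1-1/\mu\ge(1-\mu^{-L})/L\ge\varepsilon/(2L)$, so $q\le3kL/(\theta\sigma\varepsilon)$. Each call adds at most one solution to the list. ∎

The selection problem again shows that the bound has the right order. Since an algorithm for LIST⁺ learns solutions only from the solver, a lower bound on the length of the list is also a lower bound on the number of calls.

THEOREM 9. *Fix $k\ge1$ and $0<\varepsilon\le1/4$. For the selection problem, every list that solves LIST⁺ has*

(i) *at least $\binom nk$ members if $m=n-k$ and all costs are less than $2/(1+\varepsilon)$;*

(ii) *at least $(6\sigma\varepsilon)^{-k}$ members on the random selection instance, with probability tending to $1$ as $n\to\infty$.*

Proof. In case (i), raise the costs of any $k$-element set $F$ to $2$. Then $G\setminus F$ is the only ε-optimal solution.

In case (ii), $c_{(m+k)}\to5/4$ in probability, so we may assume that $(1+\varepsilon)c_{(m+k)}<2$. Let $N$ be the number of costs not exceeding $(1+\varepsilon)c_{(m+k)}$, and let $S$ consist of $m$ cheapest elements. Raise the costs of a $k$-element set $F\subseteq S$ to $2$. An ε-optimal solution must then avoid $F$ and use only the $N$ cheapest elements of the original instance. One such solution serves at most $\binom{N-m}{k}$ sets $F$. The list therefore has at least $\binom mk/\binom{N-m}{k}$ members. The claim follows from $m\ge\lfloor n/4\rfloor$ and from $(N-m)/n\to5\sigma\varepsilon/4$ in probability. ∎

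These examples also explain our assumptions. Part (i) shows that adding a small amount of noise to every cost would not be enough. If costs could be raised above $(1+\varepsilon)b$, the same argument would require $\binom nk$ solutions for every cost vector in the range, so the range restriction is needed. Decreases cannot be allowed for all weakly diffuse costs either: for $m=1$ and uniform costs on $(0,1]$, every singleton must be listed. For such uniform costs one can still apply Theorem 8 to the costs $\max\{c_e,a\}$, which are $a$-diffuse on $[a,1]$ for $0<a<1$. This handles all changes that leave the optimal value at least $a$, with $\Gamma_k(a\varepsilon)^{-k}$ expected calls.

Theorems 3 and 4 show that for σ-diffuse costs a table of approximate tolerances takes, for the hardest problems, $\Theta(1/(\sigma\eta))$ solver calls. Theorems 8 and 9 show that protection against any $k$ changes takes $\Theta((\sigma\varepsilon)^{-k})$ solutions and calls. Here $k$ is fixed and $\varepsilon,\eta\le1/4$. The linear number of calls in [12] is thus of the right order for exact tolerances and for worst-case costs, but can be avoided once both requirements are relaxed.

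In practical terms, Theorem 3 has small constants and needs nothing beyond an existing exact solver, so it applies to bottleneck matching, location and traveling salesperson problems alike. Theorem 8 is mainly of theoretical interest when $k$ is large, because our $\Gamma_k$ is doubly exponential in $k$. We have not determined its true rate of growth.
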